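\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prps}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{Span}}
\newcommand{\eps}{\epsilon}

\title{IMRO-2D with unit steps can cycle at condition numbers arbitrarily close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study IMRO-2D, the proximal quasi-Newton method of Karimi and Vavasis for $\ell_1$-regularized least squares, run with unit steps as in their experiments. When all nonzero singular values of the matrix are equal, we prove that the objective error is $O(1/k)$. No weaker bound on the ratio of these singular values guarantees convergence: for ratios arbitrarily close to one, we construct specially tuned problems and starting points on which the iterates cycle without reaching a minimizer. The same examples show that the worst-case factor by which the error grows in one iteration is the fourth power of the ratio. Near ratio ten, the method cycles on an open set of data.
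\end{abstract}

\section{Introduction}
In compressive sensing, a signal in $\R^n$ is reconstructed from $m<n$ noisy linear measurements. A standard way to do so is to solve
\begin{equation}\label{bpdn}
\min_x\ F(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \qquad (BPDN)
\end{equation}
where $A\in\R^{m\times n}$ and $\lambda>0$. Measurement matrices often have orthonormal or nearly orthonormal rows. We measure this by $\kappa(A)$, the ratio of the largest to the smallest \emph{positive} eigenvalue of $A^tA$.

Karimi and Vavasis \cite{KV} solve \eqref{bpdn} by proximal steps in a metric of the form ``identity minus rank one'' (IMRO). Their variant IMRO-1D uses a model that majorizes $F$, and they prove an $O(1/k)$ rate for it. Their variant IMRO-2D uses a model that is exact on a plane, and it coincides with the conjugate gradient method (CG) when $\lambda=0$. Run without a line search, IMRO-2D is the best of their variants in their experiments. Their rate theorem, however, requires a majorization inequality that IMRO-2D need not satisfy.

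Since CG is very fast when $\kappa(A)$ is near one, it is natural to expect that the theorem extends to IMRO-2D at least for such matrices. We show that it extends to $\kappa(A)=1$ (Theorem \ref{thm:upper}) and to no class $\kappa(A)\le M$ with $M>1$. Each such class contains a problem on which IMRO-2D, from a suitable starting point, is periodic and never optimal (Theorem \ref{thm:cycle}). We also show that one iteration multiplies the error by at most $\kappa(A)^2$. Up to a constant factor overall, this growth can persist for arbitrarily many iterations.

Sections \ref{sec:not} and \ref{sec:rel} cover notation and earlier work, and Section \ref{sec:alg} recalls the algorithm. The upper bounds are proved in Section \ref{sec:cnvg} and the cycles are built in Section \ref{sec:cycle}. Section \ref{sec:open} gives an example that survives perturbation of the data, and Section \ref{sec:concl} concludes.

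\section{Notation}\label{sec:not}
We assume $A\neq0$ and write $f(x)=\frac12\|Ax-b\|^2$, $Q=A^tA$ and $L=\|A\|^2$. Unmarked norms are Euclidean, $\I$ is the identity, and $\one$ is the vector of ones. Iteration counters are superscripts on vectors and matrices, and subscripts on scalars. We put
\[
g^k=\nabla f(x^k),\qquad d^k=x^k-x^{k-1},\qquad \Delta_k=F(x^k)-\min F .
\]
The relation $\alpha\sim\beta$ means $\alpha/\beta\to1$, and $\alpha\asymp\beta$ means that $|\alpha/\beta|$ stays between two positive constants.

\section{Related Work}\label{sec:rel}
Proximal steps in diagonal plus low-rank metrics were developed by Becker and Fadili \cite{BF}, and extended in \cite{BFO}. Convergence proofs for proximal quasi-Newton methods typically enforce descent through a line search, a restriction on the step, or a majorizing model \cite{LSS,BFO,KV}. In particular, \cite[Lemma 2]{KV} shows that the IMRO-2D step is a descent direction. Ochs and Pock \cite{OP} interpret majorizing identity minus rank one metrics as optimized extrapolation. We know of no earlier convergence theorem or counterexample for IMRO-2D with unit steps and $\lambda>0$.

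The closest negative result is due to Dai and Fletcher \cite{DF}. They showed that the projected Barzilai--Borwein method can cycle on a bound constrained quadratic whose Hessian has condition number $100$. Section \ref{sec:open} transfers their example to IMRO-2D. Cycles have also been used to prove limits on the heavy-ball method \cite{GTD}. Those examples are strongly convex. As we shall see, IMRO-2D cannot cycle when $Q\succ0$ and $\kappa(A)<2$, so our main construction needs a different mechanism, which relies on the null space of $A$.

\section{IMRO-2D Algorithm}\label{sec:alg}
The iteration is $x^{k+1}=x^k+s$, where $s$ minimizes
\begin{equation}\label{model}
(g^k)^ts+\tfrac12s^tH^ks+\lambda\|x^k+s\|_1 .
\end{equation}
For $k\ge1$ let $V=\spn\{g^k,d^k\}$, and let $P$ be the orthogonal projector onto $V$. In \cite[Section 4.3]{KV}, $H^k=\sigma\I-uu^t$ is determined by $u\in V$ and $PH^kP=PQP$. Thus $\sigma P-PQP=uu^t$ is positive semidefinite and singular on the plane $V$, which gives
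\begin{equation}\label{H}
H^k=PQP+\sigma(\I-P),\qquad \sigma=\lambda_{\max}(PQP).
\end{equation}
As in the proof of \cite[Theorem 1]{KV}, the first step uses $H^0=\sigma_0\I$, where $\sigma_0$ is the Rayleigh quotient of $Q$ at $g^0$. This is \eqref{H} with $V=\spn\{g^0\}$.

We call a step \emph{regular} if the vectors spanning $V$ are independent and $Q$ is positive definite on $V$. In that case $H^k\succ0$. For definiteness we take $H^k=L\I$ at all other steps. Every step in our examples is regular.

\section{Convergence of IMRO-2D}\label{sec:cnvg}
Fix $k$, write $H=H^k$ and $s=x^{k+1}-x^k$, and let
\[
m_s=-(g^k)^ts+\lambda\|x^k\|_1-\lambda\|x^{k+1}\|_1,\qquad q_s=s^tQs .
\]
Optimality in \eqref{model} says that $-g^k-Hs\in\lambda\,\partial\|x^{k+1}\|_1$. Together with convexity, this yields
\begin{equation}\label{basic}
m_s\ge s^tHs,\qquad F(x^k+\alpha s)\le F(x^k)-\alpha m_s+\tfrac12\alpha^2q_s\quad(0\le\alpha\le1),
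\end{equation}
with equality in the second relation at $\alpha=1$. If $Q\succ0$ and $\kappa(A)<2$, then $H\succeq\lambda_{\min}(Q)\I\succ Q/2$. Every nonzero step then decreases $F$, which excludes cycles.

\begin{thm}\label{thm:upper}
IMRO-2D with unit steps has the following properties.
\begin{enumerate}
\item $\Delta_{k+1}\le\kappa(A)^2\Delta_k$ for all $k\ge 0$.
\item If $\kappa(A)=1$, then $\Delta_k\le 9LR^2/(4k)$ for all $k\ge1$, where $R$ is the diameter of $\{x:F(x)\le F(x^0)\}$.
\end{enumerate}
\end{thm}

\begin{proof}
At a regular step, $g^k$ is a nonzero vector in the range of $Q$, so $\sigma\ge L/\kappa(A)$. By the Cauchy--Schwarz inequality,
\[
q_s\le\bigl(\|APs\|+\sqrt L\,\|(\I-P)s\|\bigr)^2\le(1+L/\sigma)\,s^tHs\le(1+\kappa(A))\,m_s .
\]
The resulting bound also holds when $H=L\I$. If $q_s\le2m_s$, then $\Delta_{k+1}\le\Delta_k$. Otherwise \eqref{basic} with $\alpha=m_s/q_s$ gives $\Delta_k\ge m_s^2/(2q_s)$, and hence
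\[
\Delta_{k+1}=\Delta_k+\tfrac12q_s-m_s\le(q_s/m_s-1)^2\Delta_k\le\kappa(A)^2\Delta_k .
\]

Now let $\kappa(A)=1$. By the first part, the iterates stay in the level set. Scale $F$ so that $L=1$. Then $Q$ is a projector and $H=\I-uu^t$, where $u=\sqrt{1-\theta}\,w$, $\|w\|=1$ and $\theta=\|Qw\|^2$. (If $H=\I$, take $\theta=1$.) Put $\beta=u^ts$ and
\[
\xi=(Q-H)s=\beta u-(\I-Q)s\in\partial F(x^{k+1}).
\]
Expanding the squares with $\|Qu\|^2=\theta(1-\theta)$ and $\|(\I-Q)u\|^2=(1-\theta)^2$ verifies the identity
\[
s^t(2H-Q)s=2\|(\I-Q)\xi\|^2+\|Q(s-2\beta u)\|^2+2\theta^2\beta^2 .
\]
So \eqref{basic} gives $\Delta_k-\Delta_{k+1}\ge\|(\I-Q)\xi\|^2+\theta^2\beta^2$.

For a minimizer $x^*$ and $y=x^{k+1}-x^*$ we have $\Delta_{k+1}\le\xi^ty-\frac12\|Qy\|^2$. Since $\|Q\xi\|^2\le\theta\beta^2\le R\theta|\beta|$, it follows that
\[
\Delta_{k+1}\le R\|(\I-Q)\xi\|+\tfrac12\|Q\xi\|^2\le R\sqrt{\tfrac54(\Delta_k-\Delta_{k+1})}.
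\]
Also $\Delta_{k+1}\le R\|\xi\|\le R^2$, because $\|Q-H\|\le1$. As long as $\Delta_{k+1}>0$, these two bounds imply
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac1{\frac54R^2+\Delta_{k+1}}\ge\frac4{9R^2}.
\]
Summing over the iterations completes the proof.
\end{proof}

\section{Cycling of IMRO-2D}\label{sec:cycle}
Fix $\kappa>1$. The cycle alternates between two phases. In the \emph{growth phase}, $V$ nearly contains a null vector of $A$, and each step multiplies the error by about $\kappa^2$. Each step also tilts $V$ away from the null vector, which eventually ends the phase. In the \emph{reset phase}, four steps remove the accumulated error. We tune $A$ so that the last of them is almost a combination of the gradient and the null vector, and growth starts again.

\subsection{A Model in Four Dimensions}
Let $e_0,\dots,e_3$ be the standard basis of $\R^4$. In this section $Q$ denotes the matrix
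\[
Q=\begin{pmatrix}0&0\\0&\Lambda\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}1&\delta&\delta\\ \delta&\kappa&\gamma\\ \delta&\gamma&\kappa+\eta\end{pmatrix},
\]
with small parameters $\delta,\gamma,\eta$. For $\eps\ge0$, an \emph{$\eps$-step} maps a state $(z,d)$ to $(z+s,s)$, where
\begin{equation}\label{epsstep}
s=-H^{-1}Qz,\qquad H \text{ is given by \eqref{H} with } V=\spn\{e_1+\eps Qz,\ d\}.
\end{equation}
Section \ref{sec:embed} realizes these steps, for $\eps>0$, as IMRO-2D steps inside an orthant. We first analyze $\eps=0$. In that case $s$ is linear in $z$, so we may rescale $z$ by any nonzero factor between steps.

Let $a(\omega)=\cos\omega\,e_2+\sin\omega\,e_3$. We describe a state by writing
\[
V=\spn\{e_1,\ \cos\phi\,e_0+\sin\phi\,a\},\qquad z=z_0e_0+Xe_1+Ya+Za',
\]
where $a=a(\omega)$ and $a'=a(\omega+\pi/2)$ form the \emph{frame} of the state. The step is regular when $\sin\phi\ne0$. In the basis $(e_1,a,a')$, the matrix $\Lambda$ becomes
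\[
\begin{pmatrix}1&\alpha&\alpha'\\ \alpha&\beta&\gamma_\omega\\ \alpha'&\gamma_\omega&\beta'\end{pmatrix},
\qquad
\begin{aligned}
\alpha,\alpha'&=\delta(\cos\omega\pm\sin\omega), & \gamma_\omega&=\gamma\cos2\omega+\tfrac12\eta\sin2\omega,\\
\beta&=\kappa+\gamma\sin2\omega+\eta\sin^2\omega, & \beta'&=2\kappa+\eta-\beta .
\end{aligned}
\]
Let $r_1,r_a,r_{a'}$ be the coordinates of $r=Qz$ in this basis. Define $m_1,m_2$ by the first equation below, and note the value of $\sigma$:
\begin{equation}\label{m}
\begin{pmatrix}1&\alpha\\ \alpha&\beta\end{pmatrix}\begin{pmatrix}m_1\\m_2\end{pmatrix}=\begin{pmatrix}\alpha'\\ \gamma_\omega\end{pmatrix},
\qquad
\sigma=\lambda_{\max}\begin{pmatrix}1&\alpha\sin\phi\\ \alpha\sin\phi&\beta\sin^2\phi\end{pmatrix}.
\end{equation}

\begin{lem}\label{lem:step}
After a regular $0$-step, the new point has the following coordinates in the old frame:
\[
X^+=-m_1Z,\qquad Y^+=-m_2Z-\cos^2\phi\,\frac{r_a}\sigma,\qquad Z^+=Z-\frac{r_{a'}}\sigma .
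\]
Moreover, $s_0=\cot\phi\,(Y^+-Y+r_a/\sigma)$.
\end{lem}

\begin{proof}
By \eqref{H}, the vector $Ps$ minimizes $(z+v)^tQ(z+v)$ over $v\in V$. Modulo $e_0$, the plane $V$ is $\spn\{e_1,a\}$. Hence $z+Ps=Z(a'-m_1e_1-m_2a)$ modulo $e_0$. The space $V^\perp$ has the orthonormal basis $a'$ and $w=-\sin\phi\,e_0+\cos\phi\,a$, so
\[
(\I-P)s=-(\cos\phi\,r_a\,w+r_{a'}a')/\sigma .
\]
Adding the two parts gives the first three formulas. The last one restates $w^ts=-\cos\phi\,r_a/\sigma$.
\end{proof}

Write $v_\perp=v_2e_2+v_3e_3$ for $v\in\R^4$. The next frame vector $a^+$ is parallel to $s_\perp$, and $\cot\phi^+=s_0/(s^ta^+)$.

\subsection{Choice of Parameters}
The function
\[
\Phi(T)=T\,\frac{1+\kappa+T^2}{1-(\kappa-1)T^2}
\]
is an increasing bijection from $[0,(\kappa-1)^{-1/2})$ onto $[0,\infty)$, and $\Phi(T)\ge(1+\kappa)T$. Writing $\Phi^{-j}$ for the iterates of its inverse, we define the positive constants
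\[
T_*=\sqrt{\frac2{\kappa-1}},\qquad \Gamma_*=\frac{T_*}{\sqrt\kappa},\qquad
\tau=\frac{\kappa^2}{\kappa^2+\kappa+1},\qquad G=\prod_{j\ge1}\frac1{1+\Phi^{-j}(T_*)^2}.
\]
Fix $K$ such that $4K^{-5}<G\Gamma_*/(\kappa T_*)^2<K^5/4$. For a large even integer $N$, put
\[
h=\kappa^{-N/5},\qquad \zeta=h^{3/4},\qquad \bar T_k=\Phi^{-(N-k)}(T_*)\le T_*(1+\kappa)^{k-N}.
\]
We let $\gamma=\Gamma\delta^3$ and start from the state
\[
z^0=\rho e_1+e_2+\psi e_3,\qquad d=e_0+\bar T_0\,a(\omega_0).
\]
The six parameters range over the box
\begin{equation}\label{box}
\frac hK\le\delta\le Kh,\quad \frac{\Gamma_*}2\le\Gamma\le2\Gamma_*,\quad |\eta|\le h^{7/4},\quad
|\omega_0|\le\frac\zeta{1-\tau},\quad |\rho|\le\zeta,\quad|\psi|\le\zeta .
\end{equation}
All estimates below are for $N\to\infty$. They are uniform on this box, with constants depending only on $\kappa$. Note that $N=O(\log(1/h))$.

\subsection{The Growth Phase}
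Let $X_k,Y_k,Z_k,\omega_k,\phi_k$ describe the state after $k$ $0$-steps, in its own frame. Put $T_k=\tan\phi_k$ and $\vartheta=\kappa/(1+\kappa)$.

\begin{lem}\label{lem:grow}
For large $N$ the first $N$ $0$-steps are regular, and
\begin{gather}
Y_N\sim G\kappa^N,\qquad Z_N/Y_N=O(h^{5/2}),\qquad X_N/Y_N=O(h^{7/2}),\qquad T_N\to T_*,\label{g1}\\
\omega_N=(1-\tau)\omega_0+\tau\psi+o(\zeta).\label{g2}
\end{gather}
Uniformly in $0\le k\le N$, we have $X_k,Y_k,Z_k=O(\kappa^k)$ and
\begin{equation}\label{g3}
\bar T_0\,z_0^k=-\frac{1-(-\vartheta)^k}{1+\vartheta}+o(1).
\end{equation}
Finally, $z^1_1=o(h)$ and $z^1_\perp\to-\kappa e_2$.
\end{lem}

\begin{proof}
Let $\mu_k=Z_k/Y_k$ and $\nu_k=X_k/Y_k$. Initially $Y_0\sim1$, $\mu_0=\psi-\omega_0+o(\zeta)$ and $\nu_0=O(\zeta)$. Suppose that $k<N$ and
\begin{equation}\label{boot}
|\omega_k|,\ |\mu_k|,\ |\nu_k|,\ |\log(T_k/\bar T_k)|\le h^{2/3}.
\end{equation}
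Since $\bar T_k\le\Phi^{-1}(T_*)$, the number $1-\kappa\sin^2\phi_k$ is bounded below by a positive constant. Therefore $\sigma=1+O(h^2)$. We also have
\[
\beta,\beta'=\kappa+O(h^{7/4}),\quad \gamma_\omega=O(h^3+h^{7/4}|\omega_k|),\quad m_1=O(h),\quad m_2=O(h^2).
\]
Put $C_k=\cos^2\phi_k$ and $E_k=h|\mu_k|+h|\nu_k|+h^3+h^{7/4}|\omega_k|$. Lemma \ref{lem:step} gives
\begin{equation}\label{one}
\frac{Y^+}{Y_k}=-\kappa C_k+O(h),\quad \frac{Z^+}{Y_k}=(1-\kappa)\mu_k+O(E_k),\quad
s_0=-\frac{Y_k}{T_k}\bigl(1-\kappa\sin^2\phi_k+O(h)\bigr).
\end{equation}
The frame turns through the small angle whose tangent is $(Z^+-Z_k)/(Y^+-Y_k)$. Passing to the new frame, and using $|\mu_k|^3\le h|\mu_k|$, we get
\begin{gather*}
Y_{k+1}=-\kappa C_kY_k(1+O(h)),\qquad T_{k+1}=\Phi(T_k)(1+O(h)),\qquad \nu_{k+1}=O(h|\mu_k|),\\
\omega_{k+1}-\omega_k=p_k\mu_k+O(E_k),\qquad \mu_{k+1}=-q_k\mu_k+O(E_k),
\end{gather*}
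where
\[
p_k=\frac\kappa{1+\kappa C_k},\qquad
q_k=p_k-\frac{\kappa-1}{\kappa C_k}=\frac{1-\kappa\sin^2\phi_k}{\kappa C_k}\cdot\frac1{1+\kappa C_k}.
\]
Both factors in the last product lie in $(0,1/\kappa]$, so $0<q_k\le\kappa^{-2}$.

As long as \eqref{boot} holds, we therefore have
\[
|\mu_{k+1}|+|\nu_{k+1}|\le\kappa^{-1}(|\mu_k|+|\nu_k|)+O(h^3+h^{7/4}|\omega_k|).
\]
This gives $|\mu_k|+|\nu_k|=O(\kappa^{-k}\zeta+h^2)$, and then $\omega_k=O(\zeta)$. The derivative of $\log\Phi(T)$ with respect to $\log T$ is $1+O(T^2)$, and $\sum_k\bar T_k^2=O(1)$. Hence $\log(T_k/\bar T_k)=O(Nh)$. These bounds are stronger than \eqref{boot}, so by induction they hold up to $k=N$.

Inserting $\omega_k=O(\zeta)$ into the recursion improves the bound on $\mu_k$ to $O(\kappa^{-k}\zeta+h^{5/2})$. Since $\kappa^{-N}=h^5$, we obtain $\mu_{N-1},\mu_N=O(h^{5/2})$ and $\nu_N=O(h^{7/2})$. As $N$ is even and $\prod_{k<N}C_k\to G$, this proves \eqref{g1}.

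Next, $\sum_kE_k=o(\zeta)$, so
\[
\omega_N-\omega_0=\mu_0\sum_{k<N}p_k\prod_{j<k}(-q_j)+o(\zeta).
\]
For fixed $k$ we have $\phi_k\to0$, so $p_k\to\vartheta$ and $q_k\to1/(\kappa+\kappa^2)$. By dominated convergence the sum tends to $\vartheta/(1+1/(\kappa+\kappa^2))=\tau$, which proves \eqref{g2}.

By \eqref{one}, the increment $\bar T_0(z_0^{k+1}-z_0^k)$ is $O(\vartheta^k)$, and for fixed $k$ it tends to $-(-\vartheta)^k$. Summation gives \eqref{g3}. The remaining assertions follow directly from the recursions.
\end{proof}

\subsection{The Reset Phase}
The next lemma shows that $\Gamma$ and $\eta$ control the two components of $s_\perp$ at the fourth step of this phase.

\begin{lem}\label{lem:reset}
Suppose a state has $\omega=0$, $Y=1$, $Z=O(h^{5/2})$, $X=O(h^{7/2})$ and $\tan\phi\to T_*$. For large $N$, the next four $0$-steps are regular and have length $O(1)$. The final point $z$ and the final step $s$ satisfy
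\begin{gather}
z_2\sim\frac{\Gamma\delta^5}{(\kappa T_*)^2},\qquad z_1/z_2=O(h),\qquad z_3/z_2=O(h),\label{r1}\\
\frac{s_2}J=\delta^3\Bigl(\Gamma-\frac{\Gamma_*^2}\Gamma\Bigr)+o(h^3),\qquad
\frac{s_3}J=\eta+O(h^2),\qquad \frac{s_0}J\asymp h^8,\label{r2}
\end{gather}
for some number $J>0$.
\end{lem}

\begin{proof}
The first three steps will have $\omega=O(h^{5/2})$. For such frames,
\begin{gather*}
\alpha,\alpha'=\delta+O(h^{7/2}),\quad \beta=\kappa+O(h^5),\quad \beta'=\kappa+\eta+O(h^5),\quad \gamma_\omega=\gamma+O(h^4),\\
m_1\sim\delta,\qquad m_2=-\frac{\delta^2}\kappa+O(h^3),\qquad \sigma=\kappa S+\frac{\delta^2S}{\kappa S-1}+O(h^4).
\end{gather*}
Here $S=\sin^2\phi$, and the last formula needs $\kappa S-1$ to be bounded below by a positive constant. We write $C=\cos^2\phi$ and apply Lemma \ref{lem:step} four times.

\emph{Step 1.} We have $S\to2/(\kappa+1)$, so $\kappa S-1\sim C$ and $S/C\to T_*^2$. Then
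\[
X^+=O(h^{7/2}),\quad Y^+=-\frac CS+O(h^2),\quad Z^+=-\frac CSZ-\frac\gamma{\kappa S}+O(h^4),\quad s_0\sim-\frac{\delta^2\cot\phi}{\kappa C}.
\]
Up to $O(h^4)$, the line of $s_\perp$ has angle $Z+\gamma/\kappa$, and the line of the new $z_\perp$ has angle $Z+\gamma/(\kappa C)$. We pass to the new frame and divide by the new $Y\sim-T_*^{-2}$. The state becomes
\[
X=O(h^{7/2}),\qquad Y=1,\qquad Z\sim\gamma T_*^2/\kappa,\qquad \cot\phi\sim\delta^2T_*/\kappa .
\]

\emph{Step 2.} Now $C\sim\delta^4T_*^2/\kappa^2$ and $\sigma=\kappa+\delta^2/(\kappa-1)+O(h^4)$. Hence
\[
X^+\sim-\frac{\delta\gamma T_*^2}\kappa,\qquad Y^+\sim-\frac{\delta^4T_*^2}{\kappa^2},\qquad Z^+\sim-\frac\gamma\kappa,\qquad s_0\sim-\frac{\delta^2\cot\phi}{\kappa(\kappa-1)}.
\]
The frame turns by $O(h^3)$, which does not affect these leading terms. We divide by the new $Z$. The product of the two divisors used so far is asymptotic to $\gamma/(\kappa T_*^2)>0$, and the state becomes
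\[
X\sim\delta T_*^2,\qquad Y=:\chi\sim\delta\Gamma_*^2/\Gamma,\qquad Z=1,\qquad \cot\phi\asymp h^4 .
\]

\emph{Step 3.} The expansion of $\sigma$ is the same as in Step 2, and
\[
X^+=-m_1,\quad Y^+=-m_2+O(h^9),\quad Z^+=-\frac\eta\kappa+O(h^2),\quad s_0\sim\frac{\delta^2(1+T_*^2)}\kappa\cot\phi .
\]
By \eqref{m}, the new vector $r$ has the following coordinates in the old frame:
\[
-\alpha'(1-Z^+)+O(h^9),\qquad -\gamma_\omega(1-Z^+)+O(h^9),\qquad -\eta+O(h^2).
\]
In the standard basis, the new state therefore satisfies
\begin{equation}\label{last}
r_1\sim-\delta,\quad r_2\sim-\gamma,\quad r_3=-\eta+O(h^2),\quad z_2=\frac{\delta^2}\kappa+O(h^3),\quad z_3=O(h^{7/4}).
\end{equation}
Its frame vector $a=-s_\perp/\|s_\perp\|$ has $a_2\sim\chi$ and $a_3\sim1$, and $\cot\phi\asymp h^6$.

\emph{Step 4.} In this frame $\alpha\sim\delta$, $\beta\sim\kappa$, $\sigma=\beta+O(h^2)$, $m_1=O(h)$ and $m_2=O(h^2)$. Equation \eqref{m} implies $Y+m_2Z=(r_a-\alpha r_1)/(\beta-\alpha^2)$. Since $r_a=O(h^{7/4})$, Lemma \ref{lem:step} gives
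\[
\sigma s_\perp=-r_\perp+\alpha r_1a+O(h^{15/4}),\qquad \sigma s_0=\cot\phi\,\bigl(\alpha r_1+O(h^{15/4})\bigr).
\]
Now $\alpha r_1\sim-\delta^2$, so \eqref{last} yields
\[
\sigma s_2=\gamma-\delta^2\chi+o(h^3),\qquad \sigma s_3=\eta+O(h^2),\qquad s_0\asymp h^8 .
\]
In particular, the final point still has $z_2\sim\delta^2/\kappa$. Since $a'=-e_2+O(h)$, \eqref{last} also gives $Z,r_{a'}=O(h^2)$. Thus $X^+=O(h^3)$, $Y^+=O(h^4)$ and $Z^+=O(h^2)$, and the final point has $z_1,z_3=O(h^3)$. Undoing the two divisions proves \eqref{r1} and \eqref{r2}.
\end{proof}

\subsection{Closing the Orbit}
We use the Poincar\'e--Miranda theorem \cite{Mi}. It says that a continuous map from a box in $\R^j$ to $\R^j$ has a zero if, for each $i$, its $i$th component is negative on the face where the $i$th variable is smallest and positive on the opposite face.

\begin{lem}\label{lem:close}
For every large even $N$ and every sufficiently small $\eps>0$, there are parameters in \eqref{box} for which all $\eps$-steps are regular and $z^{k+2N+8}=z^k$ for all $k\ge0$. Along this orbit, $Qz^k\ne0$ and $z_1^k,z_2^k,z_3^k=O(\kappa^N)$. Moreover, $z_2^N\asymp\kappa^N$, $z^1_1=o(h)$, $z^1_\perp\to-\kappa e_2$, $\bar T_0z_0^1\to-1$, and
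\begin{equation}\label{sep}
\bar T_0(z_0^k-z_0^1)\ge c_0\qquad\text{for all } k\not\equiv1\pmod{2N+8},
\end{equation}
where $c_0>0$ depends only on $\kappa$.
\end{lem}

\begin{proof}
Given parameters in the box, take $N$ $\eps$-steps, and let $\omega_N=\arctan(d_3/d_2)$ for the last step $d$. Rotate the state by $-\omega_N$ in the $(e_2,e_3)$-plane, leaving $Q$ unchanged. Then take four more $\eps$-steps, and call the final state $(z,s)$. Put $g=e_1+\eps Qz$ and $\hat s=s-(s_1/g_1)g$. To the variables $\delta,\Gamma,\eta,\omega_0,\rho,\psi$ we assign, in this order, the functions
\[
z_2-1,\quad \hat s_2+s_0\bar T_0\cos\omega_0,\quad \hat s_3+s_0\bar T_0\sin\omega_0,\quad
\omega_N,\quad \rho-\frac{z_1}{z_2},\quad \psi-\frac{z_3}{z_2}.
\]

First let $\eps=0$. By \eqref{g1}, Lemma \ref{lem:reset} applies to the rotated state after division by $Y_N>0$. It gives
\[
z_2\sim\frac{G\,\Gamma}{(\kappa T_*)^2}\Bigl(\frac\delta h\Bigr)^5 .
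\]
The first function therefore has the required signs, by the choice of $K$. The second and third have them by \eqref{r2}, the fourth by \eqref{g2} and $\tau<1$, and the last two by \eqref{r1} and $h=o(\zeta)$. On the whole box, all $N+4$ steps are regular, $s_0\neq0$, $z_2>0$, and $Qz^k\neq0$ at every point visited.

For fixed $N$, these are strict conditions on finitely many continuous functions on a compact box. They persist for small $\eps>0$. We also take $\eps$ so small that every point differs from its counterpart at $\eps=0$ by at most $h^2$. The Poincar\'e--Miranda theorem now gives a common zero of the six functions.

At this zero the rotation is the identity, $z=z^0+De_0$ for some $D\in\R$, and
\[
\hat s=s_0\bigl(e_0-\bar T_0a(\omega_0)\bigr),\qquad s_0\neq0 .
\]
The final plane is thus $\spn\{g,-e_0+\bar T_0a(\omega_0)\}$, while the initial plane is $\spn\{g,e_0+\bar T_0a(\omega_0)\}$. So the reflection $z_0\mapsto D-z_0$ takes the initial point and plane to the final ones. This reflection commutes with \eqref{epsstep}. The next $N+4$ steps are therefore the mirror images of the first $N+4$, and they close the orbit.

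It remains to check \eqref{sep}. Because $\bar T_0\kappa^N=O(\vartheta^N)$, formula \eqref{g3} extends to $k\le N+4$. Up to $o(1)$, the quantity $\bar T_0z_0^k$ equals $-1$ at $k=1$. At the other indices of the first half it is at least $-(1+\vartheta^3)/(1+\vartheta)>-1$. At the mirror image of $z^k$ it equals $-(-\vartheta)^k/(1+\vartheta)\ge-1/(1+\vartheta)$. This proves \eqref{sep}. The other estimates come from Lemmas \ref{lem:grow} and \ref{lem:reset}.
\end{proof}

\subsection{Embedding in BPDN}\label{sec:embed}
The algorithm lets us choose $x^0$, but not the first plane. We place $z^1$ on the boundary of an orthant, so that the thresholding in the first step produces the plane we need.

\begin{thm}\label{thm:cycle}
Let $\kappa>1$ and $\lambda>0$. For every sufficiently large even $N$ there are $n$, a matrix $A\in\R^{3\times n}$ of rank three, and vectors $b$ and $x^0$, such that $\kappa(A)=\kappa+O(\kappa^{-N/5})$ and IMRO-2D with unit steps behaves as follows.
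\begin{enumerate}
\item Every step is regular, $x^{k+2N+8}=x^k$ for all $k\ge1$, and none of these points minimizes $F$.
\item $\Delta_N\ge c\,\kappa(A)^{2(N-1)}\Delta_1$, where $c>0$ depends only on $\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
Multiplying $b$, $\lambda$ and $x^0$ by a positive number multiplies all iterates by that number. It is therefore enough to treat one value of $\lambda$. Take the orbit of Lemma \ref{lem:close} with $\eps\le h^2$. For $\varsigma\in[1,2]$ define
\[
d=\varsigma\bar T_0(z^0-z^1),\qquad y=z^1-d,\qquad v=\sigma_0d+Qy,
\]
where $\sigma_0=1+O(\eps)$ is the Rayleigh quotient of $Q$ at $e_1+\eps Qy$. We have $d_0=\varsigma+o(1)$, and the other entries of $d$ are $O(\bar T_0)=o(h)$. By Lemma \ref{lem:close},
\[
v=\varsigma e_0-\kappa^2e_2+o(1),\qquad v_1\sim-\kappa\delta .
\]
As $\varsigma$ varies, the continuous function $\|v\|^2/v_1^2$ covers an interval whose endpoints and length are of order $h^{-2}$. Choose $\varsigma$ so that its value is an integer $n\ge4$. Put $\lambda=1/(\eps\sqrt n)$. For large $N$ we have $\|v\|\le2\lambda$.

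\emph{The problem.} Let $\ell$ be the first coordinate vector of $\R^n$. The unit vectors $-e_1$ and $v/\|v\|$ have inner product $1/\sqrt n$. Hence there is a linear isometry $U:\R^4\to\R^n$ with
\[
Ue_1=-\one/\sqrt n,\qquad Uv=\|v\|\,\ell .
\]
Let $A=(\,0\ \ \Lambda^{1/2}\,)\,U^t$. Then $A^tA=UQU^t$ and $\kappa(A)=\kappa+O(h)$.

Choose $\hat x\in\R^n$ with first entry $-v^tz^1/\|v\|$, which is positive, and let $\bar x^k=\hat x+Uz^k$. The first entry of $\bar x^k$ is $v^t(z^k-z^1)/\|v\|$. It vanishes for $k=1$. At the other points of the cycle it is positive, by \eqref{sep} and $\bar T_0\kappa^N\to0$. Take the other entries of $\hat x$ so large that $\hat x>0$ and all $\bar x^k\ge0$.

Since $Ue_1$ is in the range of $A^t$, we can choose $b$ with $\nabla f(\hat x)=Ue_1/\eps=-\lambda\one$. Then
\begin{equation}\label{grad}
\nabla f(\hat x+Uz)=UQz-\lambda\one=\eps^{-1}U(e_1+\eps Qz).
\end{equation}
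The point $\hat x$ minimizes $F$, and $F(\bar x^k)-F(\hat x)=\frac12(z^k)^tQz^k>0$.

\emph{The iterates.} Start at $x^0=\hat x+Uy$. By \eqref{grad}, $H^0=\sigma_0\I$, and
\[
-g^0-\sigma_0(\bar x^1-x^0)=\lambda\one-\|v\|\,\ell\in\lambda\,\partial\|\bar x^1\|_1 .
\]
Hence $x^1=\bar x^1$, and $x^1-x^0$ is a nonzero multiple of $U(z^1-z^0)$.

Suppose that $x^k=\bar x^k$ and that $d^k$ is a nonzero multiple of $U(z^k-z^{k-1})$. By \eqref{grad}, the plane used by IMRO-2D is the image under $U$ of the plane in \eqref{epsstep}. So $H^kU=UH$, where $H$ is the matrix of the $\eps$-step. Consequently
\[
-g^k-H^k(\bar x^{k+1}-\bar x^k)=\lambda\one\in\lambda\,\partial\|\bar x^{k+1}\|_1,
\]
which means that $x^{k+1}=\bar x^{k+1}$. This proves the first assertion by induction. The second follows from $\Delta_1\asymp1$, $\Delta_N\asymp\kappa^{2N}$ and $(\kappa(A)/\kappa)^{N}\to1$.
\end{proof}

\begin{cor}
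Let $M\ge1$, and consider IMRO-2D with unit steps on all instances of \eqref{bpdn} with $\kappa(A)\le M$, in all dimensions and from all starting points. Then $\Delta_k\to0$ on every run if and only if $M=1$. For $M>1$, the supremum of $\Delta_{k+1}/\Delta_k$ over these runs, and over all $k$ with $\Delta_k>0$, equals $M^2$.
\end{cor}

\begin{proof}
Theorem \ref{thm:upper} gives convergence for $M=1$ and the upper bound $M^2$. For $1<\kappa<M$, Theorem \ref{thm:cycle} gives cycles in the class. On each of them some ratio is at least $c^{1/(N-1)}\kappa(A)^2$. Let $N\to\infty$ and then $\kappa\to M$.
\end{proof}

\section{Cycling on an Open Set of Problems}\label{sec:open}
The instances of Theorem \ref{thm:cycle} are finely tuned, and their minimizers are not unique. At a larger condition number, neither feature is needed. The planar cycle used below is that of Dai and Fletcher \cite{DF}; we add only its realization by IMRO-2D.

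\begin{prps}
For some $n$ there is a nonempty open set of data $(A,b,\lambda,x^0)$, with $A\in\R^{n\times n}$ nonsingular and $\kappa(A)$ near $100$, on which IMRO-2D with unit steps enters a cycle of five nonoptimal points.
\end{prps}

\begin{proof}
Use variables $(x,x')\in\R^2\times\R^j$. Let $\lambda=200$ and $y=x+(-3,1)$. Up to a constant, take
\[
f(x,x')=\tfrac12y^tBy-\lambda(x_1+x_2)+\|x'\|^2+\tfrac\lambda2\one^tx',\qquad B=\begin{pmatrix}101&99\\99&101\end{pmatrix}.
\]
The Hessian has eigenvalues $2$ and $200$. Start at $x=(3,0)$, $x'=0$, and consider the first eleven steps as $j\to\infty$.

By symmetry, the iterates lie in the space spanned by the $x$-coordinates and $w=(0,\one/\sqrt j)$. At points with $x'=0$, the normalized gradient tends to $w$, which is an eigenvector with eigenvalue $2$. On this space $H^k$ thus tends to $\operatorname{diag}(\sigma_k,\sigma_k,2)$. Here $\sigma_0=2$, and for $k\ge1$, $\sigma_k$ is the Rayleigh quotient of $B$ at $y^k-y^{k-1}$. Each partial derivative of the quadratic model with respect to $x'$ is $\lambda/2+o(1)$ at $x'=0$, so $x'$ stays zero. As long as the entries of $By^k$ are below $2\lambda$, the limiting iteration is
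\[
y^{k+1}=\max\{y^k-By^k/\sigma_k,\ (-3,1)\},
\]
with the maximum taken entrywise. Direct calculation gives the following values, with decimals rounded.
\[
\begin{array}{c|c|c|c}
k&y^k&\sigma_k&y^k-By^k/\sigma_k\\\hline
0&(0,1)&2&(-49.5,-49.5)\\
1&(-3,1)&101&(-0.980,2.941)\\
2&(-99/101,297/101)&500002/2501&(-1.941,1.940)\\
3&(-1.941,1.940)&500002/2501&(-1.921,1.921)\\
4&(-1.921,1.921)&5200/2501&(-0.073,0.073)\\
5&(-0.073,1)&21.9&(-4.25,-3.27)
\end{array}
\]
Rows $1$ to $5$ then repeat. All entries of $By^k$ are below $2\lambda$, and the maximum has no ties.

Fix a large $j$. The first eleven steps are regular, and each zero entry of their results satisfies its optimality condition strictly. The zero patterns of these iterates therefore persist under small changes of all the data. For the perturbed data, iterates $6$ and $11$ both equal zero, and both are reached along the first coordinate axis. So $H^6=H^{11}$, and the sequence has period five from then on. It is not constant, and minimizers are fixed points of \eqref{model}, so the cycle contains no minimizer.
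\end{proof}

\section{Conclusion}\label{sec:concl}
We determined how far a bound on $\kappa(A)$ can carry the convergence theory of \cite{KV} over to IMRO-2D with unit steps. An $O(1/k)$ rate holds for $\kappa(A)=1$, and under any weaker bound the method can cycle. A general guarantee therefore requires a change to the algorithm. By \eqref{basic} and the proof of Theorem \ref{thm:upper}, the step size $1/(1+\kappa(A))$ already restores descent, and our examples say nothing against a version with line search.

The examples near $\kappa(A)=1$ have long periods, many columns and special starting points, so they do not conflict with the good performance reported in \cite{KV}. We do not know whether failure near $\kappa(A)=1$ can occur from $x^0=0$, or on an open set of data.

\begin{thebibliography}{9}
\bibitem{BF} S. Becker and M. J. Fadili, \emph{A quasi-Newton proximal splitting method}, Advances in Neural Information Processing Systems 25, 2012. arXiv:1206.1156.
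\bibitem{BFO} S. Becker, J. Fadili and P. Ochs, \emph{On quasi-Newton forward-backward splitting: proximal calculus and convergence}, SIAM J. Optim. 29 (2019). arXiv:1801.08691.
\bibitem{DF} Y.-H. Dai and R. Fletcher, \emph{Projected Barzilai--Borwein methods for large-scale box-constrained quadratic programming}, Numer. Math. 100 (2005), 21--47.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291.
\bibitem{KV} S. Karimi and S. Vavasis, \emph{IMRO: A proximal quasi-Newton method for solving $\ell_1$-regularized least square problem}, arXiv:1401.4220. Journal version in SIAM J. Optim. 27 (2017). We use the numbering of the arXiv version.
\bibitem{LSS} J. D. Lee, Y. Sun and M. A. Saunders, \emph{Proximal Newton-type methods for minimizing composite functions}, SIAM J. Optim. 24 (2014), 1420--1443.
\bibitem{Mi} C. Miranda, \emph{Un'osservazione su un teorema di Brouwer}, Boll. Un. Mat. Ital. (2) 3 (1940), 5--7.
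\bibitem{OP} P. Ochs and T. Pock, \emph{Adaptive FISTA for nonconvex optimization}, SIAM J. Optim. 29 (2019). arXiv:1711.04343.
\end{thebibliography}

\end{document}
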